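\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\def\N{{\mathbb N}}
\def\ind{{\mathbf{1}}}
\def\d{\partial}
\def\by{\mathbf{y}}
\def\ex{\mathrm{ex}}

\begin{document}

\title{Direct Annealing Belief Propagation for vertex cover: lower bounds, LP relaxation and the number of levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lelarge's loopy annealing belief propagation (BP) solves the LP relaxation of vertex cover by working on the dual matching problem. We determine, up to a logarithmic factor, how fine a discretization BP needs in order to avoid this detour. We run parallel, undamped sum-product BP from constant messages on the cover variables themselves, with values on a grid of step $1/q$. For every degree bound $\Delta\ge 730$ and every small $\epsilon$, we construct a bipartite graph with a unique minimum vertex cover on which an error of $\epsilon$ per vertex requires both $q=\Omega(\Delta/\epsilon)$ and $\Omega(\Delta/\epsilon)$ iterations. This holds for every schedule whose inverse temperature is non-decreasing and at most doubles at each step. Conversely, $q=O((\Delta/\epsilon)\ln(1/\epsilon))$ is enough on all graphs of maximum degree $\Delta$: at a suitable constant temperature, the average of two consecutive estimates converges to a fractional vertex cover with error at most $\epsilon$ per vertex.
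\end{abstract}

\section{Introduction}

Belief propagation (BP) is exact on trees, and much of what is known about it on other graphs comes from its links with linear programming (LP). For example, max-product BP finds a maximum weight bipartite matching when the optimum is unique \cite{bss}. Vertex cover is less well behaved. Max-product can fail even if the LP relaxation is tight \cite{ssw}, and the sum-product recursion (see \cite{wz}) is that of the hard-core model, which has a phase transition on regular trees \cite{kelly}. Variants of BP with a convex free energy do solve the LP at zero temperature \cite{wym}, but they change the update rule.

Lelarge \cite{lel} keeps the ordinary sum-product rule and changes the problem. His loopy annealing BP (LABP) runs on matchings, with a parameter $z$ and one real number per directed edge. It converges on every graph. As $z\to\infty$, its messages determine a minimum half-integral vertex cover, and a minimum vertex cover if the graph is bipartite. He motivates the passage to the dual by the lack of correlation decay for vertex covers, because of which annealing on the cover variables ``seems doomed to fail''.

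We ask how much of Lelarge's result survives without the passage to the dual. Since the target is an LP, there is no reason to allow only the values $0$ and $1$. We let each variable range over the non-negative multiples of $1/q$, so that a message consists of $q$ real numbers. The usual BP for vertex cover is the case $q=1$. The LP always has a half-integral optimum \cite{nt}, so one might hope that $q=2$ is enough. One might also expect the phase transition to defeat every $q$. Neither is true: the right scale for $q$ is the maximum degree $\Delta$.

Our first result is a lower bound. For $\Delta\ge730$ and small $\epsilon$, an error of $\epsilon$ per vertex requires $q=\Omega(\Delta/\epsilon)$. It also requires $\Omega(\Delta/\epsilon)$ iterations, however large $q$ is. This holds for parallel, undamped updates from constant messages, under any schedule whose inverse temperature is non-decreasing and at most doubles at each step. The examples are bipartite and have a unique LP optimum, which is integral. Thus the optimum lies on the grid, and LABP finds it. At bounded degree, we get graphs with $n$ vertices and diameter $O(\ln n)$ on which the estimates are wrong unless both $q$ and the number of iterations are $\Omega(n)$.

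Our second result shows that the bound on $q$ is optimal up to a factor $\ln(1/\epsilon)$. At constant inverse temperature $\beta$, on any graph, the average of two consecutive estimates converges to a fractional vertex cover whose error per vertex is
\[
O\left(\frac1\beta+e^{-cq/(\Delta\beta)}\right).
\]
The first term is the usual cost of a positive temperature, as in \cite{kv}. The second is the cost of the grid. The proof uses neither correlation decay nor uniqueness of the fixed point.

The closest earlier work concerns Gibbs measures on regular trees. Galvin, Martinelli, Ramanan and Tetali \cite{gmrt} locate the phase transition of the hard-core model with $q+1$ states, for fixed $q$ and large degree. Their model differs from ours in the weight of one extreme state. Gamarnik and Ramanan \cite{gr} prove that the transition disappears for spins in $[0,1]$. Their proof uses a conserved quantity of a differential equation. Gamarnik and Smedira \cite{gs} obtain correlation decay on general bounded-degree graphs for a discretized polytope, when the range of the variables is strongly restricted. These results do not bound the optimization error in either direction. In particular, a phase transition need not cause any error: for $q=1$ on a regular graph, the two low-temperature phases average to about $1/2$, which is optimal. A lower bound must also rule out the possibility that slow cooling selects the right phase.

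Two ideas in our proofs come from other fields. The lower bound uses the pinning of a front by a lattice, which is familiar in discrete reaction-diffusion equations \cite{keener}. We combine it with pendant trees whose entropy holds the front on the wrong side until it is pinned. The upper bound uses the fact that an analytic map close to the identity is exponentially close to a flow \cite{nei}. We prove the version that we need by the interpolation and complex-parameter method of Gelfreich and Vieiro \cite{gv1,gv2}, with bounds that do not depend on the size of the graph.

Section \ref{sec:alg} defines the algorithm. Sections \ref{sec:low} and \ref{sec:up} state the lower and upper bounds, and Section \ref{sec:conc} lists what remains open. All proofs are in Appendix \ref{sec:proofs}.

\section{Results}

\subsection{Direct annealing BP with $q$ levels}\label{sec:alg}

Let $G=(V,E)$ be a finite simple graph with $n$ vertices, and let $\d v$ be the set of neighbors of $v$. We write
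\[
FVC(G)=\{\by\in[0,1]^V:\ y_u+y_v\ge1\text{ for all }uv\in E\}
\]
for the set of fractional vertex covers, and $\tau^*(G)$ for the minimum of $\sum_v y_v$ on this set. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

Fix an integer $q\ge1$. Each vertex has a level $k_v\in\N=\{0,1,\dots\}$, which represents the value $k_v/q$. For $z>1$, we consider the distribution proportional to
\begin{equation}\label{eq:gibbs}
z^{-\sum_v k_v/q}\prod_{uv\in E}\ind(k_u+k_v\ge q).
\end{equation}
The inverse temperature is $\beta=\ln z$. As in the LP dual of fractional matching, the variables have no upper bound. All levels $k\ge q$ satisfy the same constraints, so there are effectively $q+1$ states.

Given a schedule $z_1,z_2,\dots>1$, \emph{direct annealing BP} is the sum-product algorithm for (\ref{eq:gibbs}), with parameter $z_t$ at step $t$. It starts from $m^0_{u\to v}\equiv1$ and computes, for $t\ge1$,
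\begin{align}
\mu^t_{u\to v}(k)&\propto z_t^{-k/q}\prod_{w\in\d u\setminus v}m^{t-1}_{w\to u}(k),\label{eq:mu}\\
m^t_{u\to v}(k)&=\sum_{j\in\N,\ j\ge q-k}\mu^t_{u\to v}(j),\label{eq:m}\\
b^t_v(k)&\propto z_t^{-k/q}\prod_{u\in\d v}m^{t-1}_{u\to v}(k).\label{eq:b}
\end{align}
Here $\mu^t_{u\to v}$ and the belief $b^t_v$ are probability distributions on $\N$. Since $m^t_{u\to v}(k)=1$ for $k\ge q$, a message is given by $q$ numbers. We call a schedule \emph{admissible} if
\[
z_t\le z_{t+1}\le z_t^2\qquad\text{for all }t\ge1.
\]
This includes constant schedules, as used in \cite{lel}, and arbitrarily slow cooling.

\begin{example}
For $q=1$, the odds $R^t_{u\to v}=1/m^t_{u\to v}(0)-1$ satisfy
\[
R^t_{u\to v}=\frac{z_t-1}{\prod_{w\in\d u\setminus v}(1+R^{t-1}_{w\to u})}.
\]
This is the standard BP for vertex covers, or independent sets, at activity $z_t-1$.
\end{example}

The beliefs may oscillate with period two. We therefore define the estimate at time $t\ge2$ by
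\[
y^t_v=\sum_{k\ge0}\frac{b_v^{t-1}(k)+b_v^t(k)}2\,\min(k/q,1).
\]
We measure the error of a vector $\by\in[0,1]^V$ by its \emph{excess}
\[
\ex(\by)=\min\Big\{\sum_v y'_v:\ \by'\in FVC(G),\ \by'\ge\by\Big\}-\tau^*(G).
\]
For a fractional vertex cover, this is $\sum_v y_v-\tau^*(G)$. An infeasible vector is first completed in the best possible way, which only makes a lower bound stronger.

\subsection{Bipartite graphs on which annealing is trapped}\label{sec:low}

\begin{theorem}\label{th:low}
Let $d\ge10$ and $\ell\ge0$ be integers, and let $N=8^\ell$. There is a connected bipartite graph $G_{d,\ell}$ with maximum degree $73d$, diameter at most $4\ell+4$ and $144dN\le n\le168dN$ vertices that has the following properties. Its minimum fractional vertex cover $\by^*$ is unique and integral. There are a set $W$ of $2d$ vertices on which $\by^*=0$ and a set $U_1$ of $d$ vertices on which $\by^*=1$. For every admissible schedule and all $q,t\ge1$ such that
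\[
q\le dN/24\qquad\text{or}\qquad t\le dN/76,
\]
we have:
\begin{itemize}
\item[(i)] if $t$ is even, then $b^t_w(\{k:k/q\ge3/4\})\ge39/40$ for all $w\in W$;
\item[(ii)] if $t$ is odd, then $b^t_u(\{k:k/q\ge1/2\})\le2z_t^{-1/4}$ for all $u\in U_1$;
\item[(iii)] if $t\ge2$, then $y^t_w\ge1/3$ for all $w\in W$, and $\ex(\by^t)\ge d/3$.
\end{itemize}
If in addition $\ln z_1\le1/(4d)$, then (i) and (ii) hold for both parities of $t$.
\end{theorem}

The graph does not depend on the schedule, so tuning an admissible schedule to the input does not help. The last sentence of the theorem shows that oscillation is not the only obstacle. If the schedule starts hot and $q\le dN/24$, then the beliefs on $W$ are wrong at every step.

\begin{example}
The graph $G_{48,0}$ is a complete bipartite graph with leaves attached to some vertices of one side. It defeats both the standard BP ($q=1$) and the half-integral BP ($q=2$), under every admissible schedule.
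\end{example}

\subsection{General graphs with many levels}\label{sec:up}

\begin{theorem}\label{th:up}
Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge1$. For every $q\ge1$ and every constant schedule $z_t=z>1$, the estimates $\by^t$ converge to a vector $\by(z)\in FVC(G)$, and
\begin{equation}\label{eq:up}
\sum_{v}y_v(z)\le\tau^*(G)+Cn\left(\frac1{\ln z}+\exp\Big(-\frac{cq}{\Delta\ln z}\Big)\right).
\end{equation}
In particular, there is a value $z=z(q,\Delta)$ for which
\begin{equation}\label{eq:tuned}
\sum_{v}y_v(z)\le\tau^*(G)+Cn\,\frac\Delta q\ln\Big(2+\frac q\Delta\Big).
\end{equation}
\end{theorem}

We do not claim that the messages converge, and we give no bound on the speed of convergence of $\by^t$.

To compare the two theorems, define
\[
\mathcal E(q,\Delta)=\inf_{(z_t)}\ \sup_G\ \limsup_{t\to\infty}\frac{\ex(\by^t)}{n},
\]
where $(z_t)$ ranges over admissible schedules and $G$ over graphs of maximum degree at most $\Delta$.

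\begin{corollary}\label{cor:rate}
For all $\Delta\ge730$ and $q\ge1$,
\[
c\min\Big(1,\frac\Delta q\Big)\le\mathcal E(q,\Delta)\le C\,\frac\Delta q\ln\Big(2+\frac q\Delta\Big).
\]
Thus, in this range, $\mathcal E(q,\Delta)\to0$ if and only if $q/\Delta\to\infty$. Moreover, for each $0<\epsilon\le c$ there is a bipartite graph of maximum degree at most $\Delta$ on which, for every admissible schedule, $\ex(\by^t)\le\epsilon n$ implies $\min(q,t)\ge c\Delta/\epsilon$.
\end{corollary}

With enough levels, we recover the exact half-integral cover that \cite{lel} obtains from the dual. For $0<\theta<1/2$, let $\by^{(\theta)}$ be the rounding
\[
y^{(\theta)}_v=\tfrac12\ind(y_v>\theta)+\tfrac12\ind(y_v\ge1-\theta).
\]

\begin{corollary}\label{cor:exact}
Let $G$ have maximum degree at most $\Delta$, let $q\ge C\Delta n\ln(2n)$, and let $\by=\by(z(q,\Delta))$. Then $\by^{(\theta)}$ is a minimum half-integral vertex cover for some $\theta$, and $\by$ is within $1/4$, in every coordinate, of a minimum fractional vertex cover. On $G_{d,\ell}$, if $q\le n/13000$, then no estimate $\by^t$ from an admissible schedule has this last property.
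\end{corollary}

For a fixed $\Delta\ge730$, the number of levels needed for this accuracy therefore lies between $\Omega(n)$ and $O(n\ln n)$.

\section{Conclusion}\label{sec:conc}

Annealing BP can solve the vertex cover LP without passing to matchings. For $\Delta\ge730$ and admissible schedules, an error of $\epsilon$ per vertex then takes between $\Omega(\Delta/\epsilon)$ and $O((\Delta/\epsilon)\ln(1/\epsilon))$ numbers per message, whereas LABP uses one. We do not know whether the logarithm is necessary. We have not optimized the constant $730$. Our lower bound does not cover damping, non-uniform grids, other weights on the levels, or schedules with reheating or larger jumps. It would be interesting to know whether any of these can remove the linear dependence on $\Delta$.

\section{Appendix: Proofs}\label{sec:proofs}

\subsection{Odds and monotonicity}

Put $\gamma_t=(\ln z_t)/q$ and $\lambda_t=e^{\gamma_t}-1$. Every message is positive, non-decreasing in $k$, and equal to $1$ for $k\ge q$. Hence, if $\nu$ is one of the distributions $\mu^t_{u\to v}$ or $b^t_v$, then $\nu(k+1)\ge e^{-\gamma_t}\nu(k)$, with equality for $k\ge q$. It follows that
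\begin{equation}\label{eq:tail}
\nu(k)\le(1-e^{-\gamma_t})\,\nu([k,\infty))\le\gamma_t.
\end{equation}
Define the odds $R^t_{u\to v}(j)=\mu^t_{u\to v}(j)/\mu^t_{u\to v}([j+1,\infty))$. By (\ref{eq:mu}) and (\ref{eq:m}),
\begin{align}
\frac1{R^t_{u\to v}(j)}&=\sum_{i\ge1}e^{-\gamma_ti}\prod_{w\in\d u\setminus v}\frac{m^{t-1}_{w\to u}(j+i)}{m^{t-1}_{w\to u}(j)},\label{eq:O1}\\
\frac{m^t_{u\to v}(k+1)}{m^t_{u\to v}(k)}&=1+R^t_{u\to v}(q-1-k)\qquad(0\le k<q).\label{eq:O2}
\end{align}
In particular, $0<R^t_{u\to v}(j)\le\lambda_t$. The next lemma is the standard even-odd argument, also used in \cite{lel,gmrt,gr}.

\begin{lemma}\label{lem:mono}
For a constant schedule, $m^{2t}$ and $m^{2t+1}$ converge, and one BP step exchanges the two limits.
\end{lemma}
\begin{proof}
By (\ref{eq:O2}), $m^t$ is determined by the vector $R^t$ of odds at the levels $j<q$, where we set $R^0=0$. Each ratio in (\ref{eq:O1}) is a product of at most $q$ factors of the form $1+R^{t-1}$. So the map $R^{t-1}\mapsto R^t$ is continuous and reverses the componentwise order. Since $R^0\le R^2$, the even iterates increase and the odd ones decrease. Both sequences are bounded.
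\end{proof}

\subsection{The graphs $G_{d,\ell}$}

We define rooted trees $T_h$ recursively. The root $r$ of $T_h$ has a single neighbor $r'$, called its \emph{mate}. The tree $T_0$ has no other vertex. For $h\ge1$, the mate $r'$ is also joined to the roots of $8$ disjoint copies of $T_{h-1}$. Thus $T_h$ has $2(8^{h+1}-1)/7$ vertices, which are partitioned into root-mate pairs.

Take disjoint sets $W$, $U_1$ and $U_2$ of sizes $2d$, $d$ and $72d$. Join every vertex of $W$ to every vertex of $U=U_1\cup U_2$, and make each vertex of $U_2$ the root of its own copy of $T_\ell$. This is $G_{d,\ell}$. It is connected and bipartite, and its degree, diameter and size are as stated in Theorem \ref{th:low}.

\begin{lemma}\label{lem:LP}
The indicator of the set formed by $U_1$ and the roots of all pairs is the unique minimum fractional vertex cover of $G=G_{d,\ell}$. Every $\by\in FVC(G)$ satisfies
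\begin{equation}\label{eq:sharp}
\sum_v y_v\ge\tau^*(G)+\frac12\sum_{w\in W}y_w.
\end{equation}
\end{lemma}
\begin{proof}
Let $P$ be the number of pairs. The given set is a vertex cover of size $P+d$. For $\by\in FVC(G)$, each pair contributes at least $1$. Averaging the constraints between $U_1$ and $W$ gives $\sum_{U_1}y_u\ge d-\frac12\sum_Wy_w$. Hence $\sum_vy_v\ge P+d+\frac12\sum_Wy_w$, which proves $\tau^*(G)=P+d$ and (\ref{eq:sharp}).

At an optimum, $\by=0$ on $W$, so $\by=1$ on $U$, and each pair has sum exactly $1$. Going down the trees, we find that every mate has value $0$ and every root has value $1$.
\end{proof}

In the LP, a vertex of $U_2$ gains nothing by leaving the cover, because its mate must replace it. The next lemma shows that, as long as $\ln z_t\le N$, BP nevertheless treats it like a vertex without a mate, up to a constant factor in the odds.

Let $r$ be the root of a copy of $T_h$. The message $m^{t}_{r'\to r}$ depends only on this copy. Put
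\[
Q^t_h=\sup_{j\ge0}\ \sum_{i\ge1}e^{-\gamma_ti}\,\frac{m^{t-1}_{r'\to r}(j+i)}{m^{t-1}_{r'\to r}(j)}.
\]

\begin{lemma}\label{lem:tree}
For an admissible schedule, $0\le h\le\ell$ and odd $t$, we have
\begin{equation}\label{eq:Q}
Q_h^t\le\frac2{\gamma_t}+\frac q{8^h}.
\end{equation}
If $\ln z_2\le1$, this also holds for even $t\ge2$.
\end{lemma}
\begin{proof}
If $t=1$ or $j\ge q$, the sum equals $1/\lambda_t\le1/\gamma_t$. Let $t\ge2$ and $j<q$. Write $m=m^{t-1}_{r'\to r}$, $\mu=\mu^{t-1}_{r'\to r}$ and $\gamma=\gamma_{t-1}\le\gamma_t$. We have
\[
m(j+i)-m(j)=\sum_{l=1}^{\min(i,q-j)}\mu(q-j-l),
\]
and $(1-e^{-\gamma})m(j)\ge\mu(q-j)$ by (\ref{eq:tail}). Therefore
\begin{align}
\sum_{i\ge1}e^{-\gamma_ti}\frac{m(j+i)}{m(j)}
&\le\frac1{\lambda_t}+\sum_{i\ge1}e^{-\gamma i}\,\frac{m(j+i)-m(j)}{m(j)}\nonumber\\
&\le\frac1{\gamma_t}+\sum_{l=1}^{q-j}e^{-\gamma l}\,\frac{\mu(q-j-l)}{\mu(q-j)}\nonumber\\
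&=\frac1{\gamma_t}+\sum_{l=1}^{q-j}\ \prod_{x\in\d r'\setminus r}\frac{m^{t-2}_{x\to r'}(q-j-l)}{m^{t-2}_{x\to r'}(q-j)}.\label{eq:Qrec}
\end{align}
Each product is at most $1$, so $Q^t_h\le1/\gamma_t+q$. This proves (\ref{eq:Q}) for $h=0$. It also proves it for $t=2$ when $\ln z_2=q\gamma_2\le1$.

Now let $h\ge1$ and $t\ge3$, and put $M=Q^{t-2}_{h-1}$. Each of the $8$ vertices $x$ in (\ref{eq:Qrec}) is the root of a copy of $T_{h-1}$, and its only neighbors are $r'$ and its own mate. By (\ref{eq:O1}), $R^{t-2}_{x\to r'}\ge1/M$ at every level. By (\ref{eq:O2}), the last sum in (\ref{eq:Qrec}) is then at most $\sum_{l\ge1}(1+1/M)^{-8l}\le M/8$. Since $\gamma_t\le4\gamma_{t-2}$, induction gives
\[
Q^t_h\le\frac1{\gamma_t}+\frac18\Big(\frac8{\gamma_t}+\frac q{8^{h-1}}\Big)=\frac2{\gamma_t}+\frac q{8^h}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:low}}

For integers $t,s\ge0$, let $H(t,s)$ be the statement
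\[
m^t_{w\to u}(s)\ge1-\frac1{4d}\qquad\text{for all }w\in W,\ u\in U.
\]
For $t\ge1$, it says that $\mu^t_{w\to u}$ gives mass at most $1/(4d)$ to the levels below $q-s$.

\begin{lemma}\label{lem:step}
Let the schedule be admissible and let $t\ge1$. Assume $H(t-1,s)$ with $s\le q$, and assume (\ref{eq:Q}) for this $t$ and $h=\ell$. Then
\begin{equation}\label{eq:U1}
b^t_u([k,\infty))\le2e^{-\gamma_t(k-s)}\qquad(u\in U_1,\ k\ge s).
\end{equation}
Moreover, there is an integer $0\le\sigma\le38q/(dN)$ such that $H(t+1,s+\sigma)$ holds and
\[
b^{t+1}_w([q-s-\sigma,\infty))\ge1-\frac1{4d}\qquad(w\in W).
\]
If $q\le dN/24$, we can take $\sigma=0$.
\end{lemma}
\begin{proof}
Write $\gamma=\gamma_t$, so that $\gamma_{t+1}\le2\gamma$. We have $(1-\frac1{4d})^{2d}\ge\frac12$. So for $u\in U$ and $j\ge s$, the product of $m^{t-1}_{w\to u}(j)$ over any subset of $W$ lies in $[\frac12,1]$. With (\ref{eq:b}), this gives (\ref{eq:U1}). With (\ref{eq:O1}), it gives, for $j\ge s$ and $w\in W$,
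\begin{equation}\label{eq:push}
R^t_{u\to w}(j)\ge\frac{\lambda_t}2\quad(u\in U_1),\qquad
R^t_{u\to w}(j)\ge\frac1{4/\gamma+2q/N}\quad(u\in U_2).
\end{equation}

Let $\nu$ be $b^{t+1}_w$ or one of the distributions $\mu^{t+1}_{w\to u}$. By (\ref{eq:O2}), for $0\le k<q-s$,
\[
\frac{\nu(k+1)}{\nu(k)}=e^{-\gamma_{t+1}}\prod_{u}\big(1+R^t_{u\to w}(q-1-k)\big),
\]
where the product omits at most one vertex of $U$. Note that $q-1-k\ge s$, so (\ref{eq:push}) applies. Suppose that all these ratios are at least $e^a$, with $a>0$. By (\ref{eq:tail}), $\nu(q-s)\le2\gamma$. So for every integer $\sigma\ge0$,
\begin{equation}\label{eq:leak}
\nu(\{k:k<q-s-\sigma\})\le\frac{2\gamma\,e^{-a\sigma}}{e^a-1}.
\end{equation}
We have $1+\lambda_t/2\ge e^{\gamma/2}$, and $(d-1)/2-2\ge d/4$ because $d\ge10$. So the vertices of $U_1$ alone allow us to take $a=d\gamma/4$. It remains to make the right side of (\ref{eq:leak}) at most $1/(4d)$.

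\emph{Case 1: $\gamma\ge24/d$.} Take $a=d\gamma/4\ge6$ and $\sigma=0$. The bound is
\[
\frac8d\cdot\frac a{e^a-1}\le\frac8d\cdot\frac6{e^6-1}<\frac1{4d}.
\]

\emph{Case 2: $\gamma<24/d$ and $\gamma\le N/q$.} The second bound in (\ref{eq:push}) is at least $\gamma/6$. As $\gamma\le2.4$, we have $\ln(1+\gamma/6)\ge\gamma/9$. Since $d/4+(72d-1)/9\ge8d$, we can take $a=8d\gamma$. With $\sigma=0$, the bound is at most $2\gamma/a=1/(4d)$.

\emph{Case 3: $N/q<\gamma<24/d$.} This case is empty if $q\le dN/24$. Take $a=d\gamma/4$ and
\[
\sigma=\Big\lceil\frac{14}{d\gamma}\Big\rceil\le\frac{38}{d\gamma}\le\frac{38q}{dN}.
\]
The bound is at most $(8/d)e^{-7/2}<1/(4d)$.
\end{proof}

We now prove the theorem. The claims about $\by^*$ are Lemma \ref{lem:LP}. The statement $H(0,0)$ holds because $m^0\equiv1$. By Lemma \ref{lem:tree}, we can apply Lemma \ref{lem:step} at times $1,3,5,\dots$ for as long as $s\le q$. If $q\le dN/24$, then $s$ remains $0$ forever. If $t\le dN/76$, then $s$ has increased at most $t/2$ times by time $t$, so
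\[
s\le\frac{19tq}{dN}\le\frac q4.
\]
In both cases, Lemma \ref{lem:step} gives (i) and (ii).

For $t\ge2$, one of $t-1$ and $t$ is even and positive. So (i) gives $y^t_w\ge\frac12\cdot\frac34\cdot\frac{39}{40}>\frac13$ on $W$, and (\ref{eq:sharp}) gives $\ex(\by^t)\ge d/3$.

Finally, suppose that $\ln z_1\le1/(4d)$. Then
\[
m^1_{w\to u}(0)=b^1_w([q,\infty))=1/z_1\ge1-\frac1{4d}.
\]
So $H(1,0)$ holds, and so does (i) at $t=1$. Also $\ln z_2\le1$, so (\ref{eq:Q}) holds at even times. Applying Lemma \ref{lem:step} at times $2,4,\dots$ gives the other parity. \qed

\subsection{Smoothness of fixed points}\label{sec:smooth}

In this subsection and the next, we fix $z$ and a fixed point of (\ref{eq:mu})--(\ref{eq:m}) on a graph of maximum degree at most $\Delta$. We drop the index $t$, and write $\nabla F(k)=F(k+1)-F(k)$.

The plan is as follows. If the levels were continuous, the product rule would write the derivative of $b_v$ as $-\gamma b_v$ plus one non-negative term for each incident edge. The two ends of an edge would give the same term, and integration against linear functions would compare the beliefs with any vertex cover. On the grid, we replace the derivative by a difference operator of high order, for which the product rule holds with an exponentially small error.

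For an edge $uv$, the beliefs $b_u$ and $b_v$ are the marginals of the distribution
\begin{equation}\label{eq:edge}
\frac1{Z_{uv}}\,\mu_{u\to v}(j)\,\mu_{v\to u}(k)\,\ind(j+k\ge q),
\end{equation}
where $Z_{uv}$ is the normalizing constant. Thus $b_v=\mu_{v\to u}m_{u\to v}/Z_{uv}$. For $0\le k<q$, put $\bar k=q-1-k$. Then $\mu_{v\to u}(k)=\nabla m_{v\to u}(\bar k)$. Define
\[
p_{vu}(k)=b_v(k)R_{u\to v}(\bar k)=\frac{\nabla m_{u\to v}(k)\,\nabla m_{v\to u}(\bar k)}{Z_{uv}}.
\]
The last expression shows that $p_{vu}(k)=p_{uv}(\bar k)$. In particular,
\begin{equation}\label{eq:wall}
p_{vu}(q-1)=p_{uv}(0)\le\lambda b_u(0).
\end{equation}
By (\ref{eq:O2}), $(1+\lambda)b_v(k+1)-b_v(k)\ge\sum_{u\in\d v}p_{vu}(k)$ for $k<q$. The left side vanishes for $k\ge q$. Summing over $k$ gives
\begin{equation}\label{eq:total}
\sum_{u\in\d v}\sum_{k<q}p_{vu}(k)\le\lambda.
\end{equation}
Let $\eta_v=b_v([q,\infty))=b_v(q)/(1-e^{-\gamma})$.

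For an integer $K\ge1$, define the operators
\[
L=\sum_{a=0}^{K-1}\frac{(-1)^a}{a+1}\nabla^a,\qquad D=\nabla L=\sum_{a=1}^K\frac{(-1)^{a-1}}a\nabla^a.
\]
By Newton's interpolation formula, $D$ is the ordinary derivative on polynomials of degree at most $K$. The messages have a corner at $k=q$, so we replace their values beyond $q$ by a smooth continuation.

\begin{lemma}\label{lem:smooth}
There is an absolute constant $c_1\in(0,1/2]$ with the following property. Suppose that $K\Delta\lambda\le c_1$. Then the restrictions of $m_{u\to v}$ and $b_v$ to $\{0,\dots,q\}$ have extensions to $\{0,\dots,q+K+1\}$, denoted by the same symbols, such that for $0\le k\le q$:
\begin{itemize}
\item[(a)] each message $m$ satisfies $0<\nabla m(k+1)\le2\nabla m(k)$ and
\[
|\nabla^am(k)|\le2\cdot32^{1-a}\,\nabla m(k)\qquad(1\le a\le K),
\]
and hence $Dm(k)\ge0$;
\item[(b)] $\frac12b_v(k)\le Lb_v(k)\le2b_v(k)$;
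\item[(c)] if $k<q$ and $f_{vu}(k)=b_v(k)\,Dm_{u\to v}(k)/m_{u\to v}(k)$, then
\[
\Big|Db_v(k)+\gamma b_v(k)-\sum_{u\in\d v}f_{vu}(k)\Big|\le C2^{-K}\Big(\lambda b_v(k)+\sum_{u\in\d v}p_{vu}(k)\Big);
\]
\item[(d)] $Lb_v(q)\ge\gamma\eta_v-C2^{-K}\lambda-CK\lambda\sum_{u\in\d v}b_u(0)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the fixed point is an orbit of a map close to the identity.} By (\ref{eq:O1}) and (\ref{eq:O2}), for $0\le j<q$,
\begin{equation}\label{eq:rec}
\frac{R_{u\to v}(j+1)}{1+R_{u\to v}(j+1)}=\frac{R_{u\to v}(j)}{1+\lambda}\prod_{w\in\d u\setminus v}\big(1+R_{w\to u}(q-1-j)\big).
\end{equation}
For a directed edge $e$ and $0\le k<q$, let $A_e(k)=R_e(k)/\lambda$ and $B_e(k)=R_e(\bar k)/\lambda$. These numbers lie in $(0,1]$. For a complex number $\xi$ and a vector $Y$ indexed by directed edges, put
\[
\pi_{u\to v}(Y)=\frac1{1+\xi}\prod_{w\in\d u\setminus v}(1+\xi Y_{w\to u}).
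\]
Define $\Phi_\xi(A,B)=(A',B')$ by
\[
A'_e=\frac{A_e\pi_e(B)}{1-\xi A_e\pi_e(B)},\qquad B'_e=\frac{B_e}{(1+\xi B_e)\,\pi_e(A')}.
\]
Let $X(k)=(A(k),B(k))$. Equation (\ref{eq:rec}), at $j=k$ and at $j=q-2-k$, says that $X(k+1)=\Phi_\lambda(X(k))$ for $0\le k\le q-2$.

If $|\xi|\le64\lambda$ and all coordinates have modulus at most $3$, then $\Phi_\xi$ multiplies each coordinate by $1+O(\Delta\lambda)$, with an absolute constant. So, for small enough $c_1$, the following holds from any starting point with coordinates in $(0,2]$. The first $K+1$ iterates are analytic in $\xi$ on the disc $|\xi|\le64\lambda$, and the ratio of each coordinate to its starting value stays within $1/4$ of $1$.

We can therefore continue the orbit $X(k)$ under $\Phi_\lambda$ up to $k=q+K$, with coordinates in $(0,2]$. Put $g_e(k)=\lambda B_e(k)$. We extend the messages and beliefs by
\[
m_e(k+1)=m_e(k)(1+g_e(k)),\qquad b_v(k+1)=\frac{b_v(k)}{1+\lambda}\prod_{u\in\d v}(1+g_{u\to v}(k)).
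\]
The original sequences satisfy these relations for $k<q$, so their values on $\{0,\dots,q\}$ are unchanged.

\emph{Step 2: two estimates for differences.} Consider functions $F(\xi,i)$, for $i\in\{0,\dots,K\}$, that are analytic on $|\xi|\le64\lambda$. Call $F$ \emph{graded} if, for every $r\ge0$, its coefficient of $\xi^r$ is a polynomial in $i$ of degree at most $r$. Sums, products and exponentials of graded functions are graded. If $F$ is graded, then so is $\xi\sum_{l<i}F(\xi,l)$. Differences act on the variable $i$.

If $F$ is graded and $0\le a\le K$, then $\nabla^aF(\xi,0)$ is divisible by $\xi^a$ and is bounded by $2^a\sup|F|$. The Schwarz lemma gives
\begin{equation}\label{eq:S1}
|\nabla^aF(\lambda,0)|\le32^{-a}\sup|F|.
\end{equation}

Next, let $\psi$ be graded, with $\psi(\xi,0)=0$ and $\sup|\psi|\le1$. On the coefficients of $\xi^0,\dots,\xi^K$ in $\psi$ and in $e^\psi$, the operator $D$ is the derivative in $i$. The chain rule for formal power series, evaluated at $i=0$, shows that
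\[
De^\psi(\xi,0)-D\psi(\xi,0)=D(e^\psi-1-\psi)(\xi,0)
\]
is divisible by $\xi^{K+1}$. It is bounded by $2^{K+1}\sup|\psi|$, because $|e^\psi-1-\psi|\le|\psi|$. Hence
\begin{equation}\label{eq:S2}
|De^\psi(\lambda,0)-D\psi(\lambda,0)|\le32^{-K}\sup|\psi|.
\end{equation}

\emph{Step 3: the deformed orbit is graded.} Fix $0\le k\le q$ and put $(\hat A,\hat B)(\xi,i)=\Phi_\xi^i(X(k))$. Let $X_r(i)$ be its coefficient of $\xi^r$. The map $\Phi_0$ is the identity, and the Taylor coefficients of $\Phi_\xi$ in $\xi$ are polynomial maps. So $X_0$ is constant. For $r\ge1$, each coordinate of $X_r(i+1)-X_r(i)$ is a fixed linear combination of products of coordinates of $X_{r_1}(i),X_{r_2}(i),\dots$, with $r_1+r_2+\dots\le r-1$. By induction, $X_r$ is a polynomial in $i$ of degree at most $r$. Thus all coordinates of $\hat A$ and $\hat B$ are graded.

Fix a vertex $v$. For $u\in\d v$, put
\[
\psi_u(\xi,i)=\sum_{l<i}\ln\big(1+\xi\hat B_{u\to v}(\xi,l)\big).
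\]
Also put $\psi_0(\xi,i)=-i\ln(1+\xi)$ and $\psi=\psi_0+\sum_u\psi_u$. Each logarithm is $\xi$ times a graded function, so all these functions are graded. They vanish at $i=0$, and Step 1 gives
\begin{equation}\label{eq:psi}
|\psi_u|\le CKg_{u\to v}(k),\qquad|\psi_0|\le CK\lambda.
\end{equation}
Decreasing $c_1$ if necessary, we have $|\psi_0|+\sum_u|\psi_u|\le1/4$. At $\xi=\lambda$, with $m=m_{u\to v}$,
\[
\frac{m(k+i)}{m(k)}=e^{\psi_u},\qquad
\frac{\nabla m(k+i)}{\nabla m(k)}=e^{\psi_u}\frac{\hat B_{u\to v}}{B_{u\to v}(k)},\qquad
\frac{b_v(k+i)}{b_v(k)}=e^{\psi}.
\]
The three right sides are graded and have modulus at most $2$ on the whole disc.

\emph{Step 4: the four bounds.} Applying (\ref{eq:S1}) to the second and third of these functions gives (a) and (b), since $2\sum_{a\ge1}32^{-a}<1/2$.

For (c), note that $D\psi(\lambda,0)=-\gamma+\sum_uD\psi_u(\lambda,0)$. Apply (\ref{eq:S2}) to $\psi$ and to each $\psi_u$, and multiply by $b_v(k)$. The claim follows from (\ref{eq:psi}), the identity $b_v(k)g_{u\to v}(k)=p_{vu}(k)$ and the bound $K32^{-K}\le2^{-K}$.

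For (d), take $k=q$. The function $e^\psi-e^{\psi_0}$ is graded and has modulus at most $CK\sum_ug_{u\to v}(q)$. With $x=1-e^{-\gamma}$, we have $\nabla^ae^{\psi_0}(\lambda,0)=(-x)^a$. So (\ref{eq:S1}) gives
\[
Lb_v(q)\ge b_v(q)\sum_{a=0}^{K-1}\frac{x^a}{a+1}-CK\sum_{u\in\d v}b_v(q)g_{u\to v}(q).
\]
The full series $\sum_{a\ge0}x^a/(a+1)$ equals $\gamma/x$. As $x\le\lambda\le1/2$, its terms with $a\ge K$ sum to at most $\lambda^K\le2^{1-K}\lambda$. Also $b_v(q)/x=\eta_v$. Finally, Steps 1 and 3 at $k=q-1$ give $g_{u\to v}(q)\le2g_{u\to v}(q-1)$ and $b_v(q)\le2b_v(q-1)$. By (\ref{eq:wall}), it follows that $b_v(q)g_{u\to v}(q)\le4\lambda b_u(0)$. This proves (d).
\end{proof}

\subsection{The cost of a fixed point}

The mean of $\min(k/q,1)$ under the original belief at $v$ is
\[
\bar y_v=\sum_{k<q}\frac kq\,b_v(k)+\eta_v.
\]

\begin{proposition}\label{prop:cost}
There is an absolute constant $c_0\in(0,c_1]$ such that, if $K\ge1$ and $K\Delta\lambda\le c_0$, then every fixed point and every vertex cover $S\subseteq V$ satisfy
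\[
\sum_v\bar y_v\le|S|+Cn\Big(\frac1{\ln z}+2^{-K}\Big).
\]
\end{proposition}
\begin{proof}
We use the extensions from Lemma \ref{lem:smooth}. Put
\[
\varphi_v(k)=k-(q-1)\ind(v\in S),\qquad
\kappa_v=\sum_{k<q}\varphi_v(k)b_v(k)+\varphi_v(q-1)\eta_v.
\]
Then $\kappa_v\ge q\bar y_v-1-q\ind(v\in S)$, so it is enough to bound $\sum_v\kappa_v$.

\emph{Vertex terms.} Summation by parts gives
\[
\sum_{k<q}\varphi_v(k)Db_v(k)=\varphi_v(q-1)Lb_v(q)-\varphi_v(0)Lb_v(0)-\sum_{k=1}^{q-1}Lb_v(k).
\]
By (b), the last sum is at most $2$. Multiply the expression inside the absolute value in (c) by $\varphi_v(k)$, and sum over $k<q$. Since $|\varphi_v(k)|\le q$, (\ref{eq:total}) gives
\begin{multline}\label{eq:vertex}
\gamma\sum_{k<q}\varphi_v(k)b_v(k)+\varphi_v(q-1)Lb_v(q)-\varphi_v(0)Lb_v(0)\\
\le2+C2^{-K}q\lambda+\sum_{u\in\d v}\sum_{k<q}\varphi_v(k)f_{vu}(k).
\end{multline}
If $v\in S$, then $\varphi_v(q-1)=0$. By (b), the left side is then at least
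\[
\gamma\kappa_v+\tfrac12(q-1)b_v(0).
\]
If $v\notin S$, then $\varphi_v(0)=0$. By (d), the left side is then at least
\[
\gamma\kappa_v-C2^{-K}q\lambda-CK\lambda(q-1)\sum_{u\in\d v}b_u(0).
\]
In this second case, all neighbors $u$ belong to $S$.

\emph{Edge terms.} When we sum (\ref{eq:vertex}) over $v$, the edge $uv$ contributes
\[
\Gamma_{uv}=\sum_{k<q}\big(\varphi_v(k)f_{vu}(k)+\varphi_u(\bar k)f_{uv}(\bar k)\big)
\]
to the right side. By (a), $f_{vu}$ and $f_{uv}$ are non-negative. If both ends are in $S$, then $\varphi_u,\varphi_v\le0$ on $\{0,\dots,q-1\}$, so $\Gamma_{uv}\le0$.

Otherwise we may assume that $u\in S$ and $v\notin S$. Then $\varphi_v(k)=k=-\varphi_u(\bar k)$. With $m=m_{u\to v}$ and $m'=m_{v\to u}$, we have
\[
f_{vu}(k)-f_{uv}(\bar k)=\frac{Dm(k)\,\nabla m'(\bar k)-\nabla m(k)\,Dm'(\bar k)}{Z_{uv}}.
\]
We claim that this equals $J(k+1)-J(k)$, where
\[
J(k)=\frac1{Z_{uv}}\sum_{\substack{a,a'\ge1\\a+a'\le K}}\frac{(-1)^{a+a'-1}}{a+a'}\,\nabla^am(k)\,(\nabla^{a'}m')(q-k).
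\]
Indeed, when $k$ increases by one, the product $\nabla^am(k)\,(\nabla^{a'}m')(q-k)$ changes by
\[
\nabla^{a+1}m(k)\,\nabla^{a'}m'(\bar k)-\nabla^am(k)\,\nabla^{a'+1}m'(\bar k).
\]
For fixed $a+a'=r$, these terms telescope to $\nabla^rm(k)\nabla m'(\bar k)-\nabla m(k)\nabla^rm'(\bar k)$. This proves the claim.

By (a), $|J(k+1)|\le Cp_{vu}(k)$ for $0\le k<q$. Summing by parts and using (\ref{eq:wall}), we get
\[
\Gamma_{uv}=(q-1)J(q)-\sum_{k=1}^{q-1}J(k)\le C\lambda(q-1)b_u(0)+C\sum_{k<q}p_{vu}(k).
\]

\emph{Summation.} Each $u\in S$ has at most $\Delta$ neighbors. Adding the bounds above and using (\ref{eq:total}) again, we obtain
\[
\gamma\sum_v\kappa_v+(q-1)\Big(\frac12-CK\Delta\lambda\Big)\sum_{u\in S}b_u(0)\le Cn\,(1+2^{-K}q\lambda).
\]
The constant $C$ does not depend on $c_0$. We choose $c_0$ so that the second term on the left is non-negative, and drop that term. Now divide by $q\gamma=\ln z$. Since $\lambda\le1/2$, we have $\lambda\le2\gamma$ and $1/q\le1/\ln z$. The proposition follows.
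\end{proof}

\subsection{Proofs of the results of Section \ref{sec:up}}

\begin{proof}[Proof of Theorem \ref{th:up}]
Let $G'$ be the bipartite double cover of $G$, as in \cite{nt}. Its vertex set is $V\times\{0,1\}$, and $(u,0)$ is joined to $(v,1)$ whenever $u$ and $v$ are adjacent in $G$. Let $(u,0)$ send to $(v,1)$ the limit of $m^{2t}_{u\to v}$, and let $(u,1)$ send to $(v,0)$ the limit of $m^{2t+1}_{u\to v}$. By Lemma \ref{lem:mono}, this is a fixed point on $G'$. Its beliefs at $(v,0)$ and $(v,1)$ are the limits of $b_v^{2t}$ and $b_v^{2t+1}$. Hence
\[
y^t_v\to y_v(z)=\tfrac12\big(\bar y_{(v,0)}+\bar y_{(v,1)}\big).
\]
By (\ref{eq:edge}), the values $\bar y$ form a fractional vertex cover of $G'$. Averaging over the two edges above $uv$ shows that $\by(z)\in FVC(G)$.

An optimal fractional cover of $G$ lifts to a fractional cover of $G'$ of size $2\tau^*(G)$. By K\H{o}nig's theorem, the fractional and integral cover numbers of a bipartite graph agree. So $G'$ has a vertex cover $S$ with $|S|\le2\tau^*(G)$.

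Let $K=\lfloor c_0/(2\Delta\gamma)\rfloor$ and $c=(c_0\ln2)/2$. Then $2^{-K}\le2e^{-c/(\Delta\gamma)}$, and $1/\gamma=q/\ln z$. If $K=0$, then (\ref{eq:up}) holds with $C\ge2$, because its left side is at most $n$. If $K\ge1$, then $\gamma\le1$, so $\lambda\le2\gamma$ and $K\Delta\lambda\le c_0$. Proposition \ref{prop:cost}, applied to $G'$ and $S$, gives (\ref{eq:up}). For (\ref{eq:tuned}), take
\[
\ln z=\frac{cq}{\Delta\ln(2+q/\Delta)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Use the constant schedule $z=z(q,\Delta)$. The componentwise maximum of $\by^t$ and $\by(z)$ is a fractional vertex cover. It dominates $\by^t$ and tends to $\by(z)$. So (\ref{eq:tuned}) gives the upper bound.

For the lower bounds, let $d=\lfloor\Delta/73\rfloor\ge10$. By Theorem \ref{th:low}, on $G_{d,\ell}$,
\begin{equation}\label{eq:final}
\frac{\ex(\by^t)}n\ge\frac1{504N}\qquad\text{whenever }t\ge2\text{ and }\min(q,t)\le\frac{dN}{76}.
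\end{equation}
The least $\ell\ge0$ with $dN\ge76q$ has $N\le\max(1,608q/d)$. This gives the lower bound on $\mathcal E(q,\Delta)$.

Given $\epsilon<1/504$, take instead the largest $\ell$ with $504N\epsilon<1$. Then $N\ge1/(4032\epsilon)$. By (\ref{eq:final}), $\ex(\by^t)\le\epsilon n$ forces $\min(q,t)>dN/76\ge c\Delta/\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
For any $\by\in FVC(G)$, each $\by^{(\theta)}$ is a half-integral vertex cover. Indeed, if $uv\in E$ and $y_u\le\theta$, then $y_v\ge1-\theta$. The average of $\by^{(\theta)}$ over a uniform $\theta\in(0,1/2)$ is $\by$. Applied to an optimum, this shows that $\tau^*(G)$ is a multiple of $1/2$. So every non-optimal half-integral cover has excess at least $1/2$.

If $q\ge C\Delta n\ln(2n)$ with $C$ large enough, then (\ref{eq:tuned}) gives $\ex(\by)\le1/8$. Hence $\by^{(\theta)}$ is optimal with probability at least $3/4$. Its conditional mean given this event is a minimum fractional vertex cover, and it is within $1/4$ of $\by$ in every coordinate.

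On $G_{d,\ell}$, we have $n/13000\le dN/76$. So if $q\le n/13000$, Theorem \ref{th:low} gives $y^t_w\ge1/3$ on $W$ for all $t\ge2$, while the unique optimum vanishes there.
\end{proof}

\end{document}
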